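# Average Linkage on Noisy Client Descriptors: Exact Asymptotic Accuracy in High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot clustered federated learning often groups clients by running average linkage on noisy descriptors. The standard guarantees require every within-group distance to be smaller than every between-group distance. We determine the accuracy of the algorithm far beyond that regime. Take $K$ clients in two equal groups at distance $\gamma$, with Gaussian noise of level $\sigma$ in any dimension $m\ge\operatorname{polylog}K$, and normalise the descriptors to the sphere. We prove that the fraction of misassigned clients converges to $(1-\omega(\kappa))/2$, where $\kappa=\frac{\gamma^2}{4\sigma^2}\sqrt{2\log K/m}$ and $\omega$ is given by an explicit recursion on probability measures. No cut of the dendrogram into $o(K)$ clusters does better. There is no critical value of $\kappa$ for beating chance: $\omega(\kappa)>0$ for every $\kappa>0$. Instead the curve has an essential singularity, $\omega(\kappa)=2^{-(1+o(1))/(2\kappa)}$ as $\kappa\to0$. For large $\kappa$ the error is asymptotic to $e^{-2\kappa}/2$, and exact recovery has a sharp threshold at $\kappa=(\sqrt2-1)\log K$. The proof follows the unmodified algorithm from its first merge to its last, and controls the dependence between distances through product mixing in the rotation group. The results are asymptotic and concern two balanced groups.

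## 1 Introduction

Clustered federated learning (FL) trains one model for each group of similar clients. The groups are often found by agglomerative clustering of one vector per client (Briggs et al., 2020; Vahidian et al., 2023). In pTopoFL (Vomo-Donfack et al., 2026), this vector is a persistent-homology descriptor, optionally perturbed for differential privacy. The server projects the descriptors onto the unit sphere and runs average linkage. With two latent groups, it receives

$$x_k=\mu_{s_k}+\sigma\xi_k\in\mathbb R^m,\qquad s_k\in\{\pm1\},\qquad \xi_k\sim\mathcal N(0,I_m),\qquad k=1,\dots,K. \tag{1}$$

The benefit of the subsequent training is governed by the quality of this partition. Vomo-Donfack et al. certify that it survives when $\sigma\sqrt m$ is below a constant multiple of the separation. In their experiments it survives about ten times more noise than certified, and then degrades. They also show that a margin between average linkages does not guarantee stability. This leaves open how the accuracy actually depends on the noise.

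The question is not specific to FL. Average linkage, or UPGMA (Sokal & Michener, 1958), is a standard tool of data analysis (Eisen et al., 1998), and (1) is the basic model of clustering. The accuracy of optimal methods on (1) is known sharply (Ndaoud, 2022). This paper computes that of average linkage.

**Why the analysis is difficult.** In the regime of interest, a single distance carries almost no information, and a constant fraction of the first merges are wrong. Merges are never undone. Each decision reuses distances on which earlier decisions were conditioned. Finally, when $m\ll K$, the $\binom K2$ distances are functions of only $Km$ random numbers.

**Scope with respect to privacy.** We treat $\sigma$ as given and do not improve any privacy accounting. The results say what the clustering step can extract from descriptors that have already been released.

**Contributions.**

1. **The limiting accuracy at every signal strength** (Theorem 1). It is an explicit function of one parameter, and cutting the tree into more clusters cannot improve it.
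2. **The shape of the accuracy curve** (Theorem 2). It has no weak-recovery threshold. We find the exact exponent of its essential singularity at zero, and its asymptotics at infinity.
3. **The sharp threshold for exact recovery** (Theorem 3).
4. **A decoupling lemma for agglomerative clustering of dependent distances** (Lemma 9). Given the merges so far, two typical small clusters interact as if they had been rotated independently at random.

## 2 Background

### 2.1 Average linkage

Given similarities $W_{ij}$, let $W(A,B)$ be their average over $i\in A$ and $j\in B$. Average linkage starts from singletons and repeatedly merges the two clusters with the largest $W(A,B)$, called the *height* of the merge. Ties are broken by a fixed order on pairs of sets. Since $W(A\cup B,C)$ is a convex combination of $W(A,C)$ and $W(B,C)$, heights never increase. Average linkage on distances is the same algorithm, with $W$ any decreasing affine function of the distance.

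The clusters that appear are the *nodes* of the dendrogram. A node is *born* at the height of the merge that creates it, and *dies* at the height of the merge that absorbs it. We write $\mathcal P_t$ for the partition after all merges of height greater than $t$, and call its parts *blocks*.

### 2.2 Gaussian mixtures

Put $\gamma=\|\mu_+-\mu_-\|$ and $\theta=\gamma^2/(4\sigma^2)$. For the centred mixture, Ndaoud (2022) shows that a vanishing error is achievable if and only if $\theta\gg1+\sqrt{m/K}$. Exact recovery has its threshold at $\theta=\bigl(1+\sqrt{1+2m/(K\log K)}\bigr)\log K$. Both are attained in polynomial time.

All within-group distances lie below all between-group distances once $\theta\ge C(\log K+\sqrt{m\log K})$. Linkage methods then succeed (Even et al., 2024, Proposition 4 and its proof).

### 2.3 Product mixing

Let $|E|$ be the Haar probability of $E\subset\mathrm{SO}(n)$. We use one non-elementary result.

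**Product mixing** (Ellis et al., 2024, Theorem 1.2). *For every $\varepsilon>0$ there are $c,n_0>0$ with the following property. Let $n>n_0$, and let $E,E',D\subset\mathrm{SO}(n)$ have measure at least $\exp(-cn^{1/3})$. If $g$ and $g'$ are independent and uniform on $E$ and $E'$, then $\Pr(gg'\in D)$ lies between $(1-\varepsilon)|D|$ and $(1+\varepsilon)|D|$.*

## 3 The framework

### 3.1 Server-side partition

The server forms $\hat x_k=x_k/\|x_k\|$, runs average linkage on the Euclidean distances, and cuts at two clusters $A^\star,B^\star$. With $S_A=\sum_{k\in A}s_k$, the *overlap* is

$$\hat\omega_K=\frac{|S_{A^\star}|+|S_{B^\star}|}{K}.$$

For balanced groups, the fraction of misassigned clients is $(1-\hat\omega_K)/2$.

### 3.2 The matching recursion

Let $\nu$ be a symmetric probability measure on $\mathbb R$ with finite support. Consider a population with law $\nu$ in which types $y$ and $y'$ pair off at rate $e^{yy'}$. The unmatched mass $\rho_x$ at time $x$, and the law $\pi_\nu$ of a matched pair, are defined by

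$$\partial_x\rho_x(y)=-\rho_x(y)\sum_{y'}e^{yy'}\rho_x(y'),\quad\rho_0=\nu,\qquad \pi_\nu(y,y')=\int_0^\infty e^{yy'}\rho_x(y)\rho_x(y')\,dx. \tag{2}$$

Each $\rho_x$ is symmetric, so $e^{yy'}$ may be replaced by $\cosh(yy')$ in the differential equation. The total mass $N(x)$ of $\rho_x$ thus satisfies $N'\le-N^2$, and $N(x)\le1/(1+x)$. Hence $\pi_\nu$ is a probability measure with both marginals equal to $\nu$.

Let $\mathcal R\nu$ be the law of $(Y+Y')/\sqrt2$ for $(Y,Y')\sim\pi_\nu$. For $0<\kappa<\infty$, let $\nu_0$ be uniform on $\{\pm\sqrt\kappa\}$, and set

$$\nu_\ell=\mathcal R^\ell\nu_0,\qquad \omega_\ell(\kappa)=\frac{1}{\sqrt{\kappa2^\ell}}\int|y|\,d\nu_\ell,\qquad\omega(\kappa)=\lim_{\ell\to\infty}\omega_\ell(\kappa). \tag{3}$$

The limit exists because $\omega_\ell$ is non-increasing in $\ell$, by the triangle inequality. We put $\omega(0)=0$ and $\omega(\infty)=1$.

**Interpretation.** We will show that average linkage first pairs almost all clients, then almost all pairs, and so on. The measure $\nu_\ell$ is the limiting law of $S_A\sqrt{\kappa/|A|}$ over clusters of size $2^\ell$. The factor $e^{yy'}$ is the effect of the signal on the Gaussian tail at the height where these clusters merge.

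## 4 Theory

The proofs are given in Appendix A.

### 4.1 Setting

**Assumption 1 (Two groups).** The descriptors follow (1) with independent $\xi_k$ and $\sum_ks_k=0$. The centres $\mu_\pm$ are unit vectors at a fixed distance $\gamma\in(0,2]$.

**Assumption 2 (Regime).** As $K\to\infty$, we have $m\ge(\log K)^{C_0}$ for a large absolute constant $C_0$, and

$$\kappa_K:=\frac{\gamma^2}{4\sigma^2}\sqrt{\frac{2\log K}{m}}=O(\log K).$$

There is no upper bound on $m$, and $m=K^c$ is allowed for every $c>0$. The case $\gamma=2$ is the usual centred mixture. The bound on $\kappa_K$ excludes only the regime in which individual distances already separate the groups.

### 4.2 The limiting accuracy

**Theorem 1 (Exact asymptotic accuracy).** *Under Assumptions 1–2, if $\kappa_K\to\kappa\in[0,\infty]$, then*

$$\hat\omega_K\longrightarrow\omega(\kappa)\quad\text{in probability.}$$

*Moreover, every partition $\Pi$ of the clients into $o(K)$ nodes of the dendrogram satisfies $K^{-1}\sum_{A\in\Pi}|S_A|\le\omega(\kappa)+o_P(1)$.*

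In the second statement, $\Pi$ may be chosen with knowledge of the labels. An oracle that picks $o(K)$ clusters from the tree and labels each by its majority therefore gains nothing over the plain two-cluster cut. The errors are made near the leaves, and the top of the tree makes optimal use of what remains.

### 4.3 The shape of the curve

**Theorem 2 (No threshold, and an essential singularity).**

*(a) For every $0<\kappa<\infty$, we have $0<\omega(\kappa)<1$.*

*(b) As $\kappa\to\infty$, $\;1-\omega(\kappa)=\bigl(1+O(\kappa^{-1/2})\bigr)e^{-2\kappa}$.*

*(c) As $\kappa\to0$,*

$$\log\omega(\kappa)=-\frac{\log2}{2\kappa}+O\bigl(\log^{10}(1/\kappa)\bigr).$$

For small $\kappa$ the first merges are almost random, yet the final split stays correlated with the truth. The reason is that one level of merging changes the variance $v$ of $\nu_\ell$ to about $v+v^2$. After about $1/\kappa$ levels, the label imbalances of the clusters are large enough to steer the merges. The clusters then have about $2^{1/\kappa}$ members, and the algorithm preserves their relative imbalance of about $2^{-1/(2\kappa)}$.

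### 4.4 Exact recovery

**Theorem 3 (Sharp threshold).** *Under Assumptions 1–2, let $\kappa_K/\log K\to\chi$. Then $\Pr(\hat\omega_K=1)$ tends to $1$ if $\chi>\sqrt2-1$, and to $0$ if $\chi<\sqrt2-1$.*

The table expresses the results in terms of $\theta=\gamma^2/(4\sigma^2)$.

| Guarantee | Signal $\theta$ |
|---|---|
| Margin certificate (Vomo-Donfack et al., 2026) | $\gtrsim m$ |
| Pairwise separation (Even et al., 2024) | $\gtrsim\sqrt{m\log K}$ |
| Average linkage, exact recovery (Theorem 3) | threshold at $(1-1/\sqrt2)\sqrt{m\log K}$ |
| Average linkage, overlap $\omega(\kappa)$ (Theorem 1) | $\kappa\sqrt{m/(2\log K)}$ |
| Optimal method, vanishing error (Ndaoud, 2022) | $\gg1+\sqrt{m/K}$ |

### 4.5 Privatised descriptors

**Corollary 4 (Fixed noise level).** *Under Assumptions 1–2, if $\sigma$ is bounded away from zero, then $\hat\omega_K\to0$ in probability.*

Indeed, $\kappa_K\to0$. A fixed $\sigma$ is what the Gaussian mechanism uses at fixed privacy parameters under the worst-case sensitivity of a unit vector. The information need not be lost at that level. For $\gamma=2$, $K\ge m$ and $\theta$ a large constant, the estimator of Ndaoud (2022) has error at most $Ce^{-c\theta}$ on the same data.

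Average linkage does benefit from more clients, but slowly. To compensate for doubling $\sigma$, one must replace $K$ by $K^{16}$.

### 4.6 Scope of the theory

- The proofs apply verbatim to cosine dissimilarity, which also satisfies Lemma 5.
- Theorems 1 and 3 also hold for similarities $W_{ij}=\lambda s_is_j+\mathcal N(0,1)$ with independent entries, where $\kappa_K=\lambda\sqrt{2\log K}$. For fixed $K$ this model is the limit in law as $m\to\infty$, and its tree is almost surely locally constant in $W$. It suffices to let $m$ grow fast enough.
- Unnormalised Euclidean distances are not covered. Fluctuations of the norms then enter at leading order.

## 5 Related work

**Recovery by linkage methods.** Hartigan (1981) studies consistency in fixed dimension, and Borysov et al. (2014) study growing dimension. Gray et al. (2023) analyse dot-product average linkage through uniform control of the pairwise errors. For noisy block matrices, Balakrishnan et al. (2011) and Ghoshdastidar et al. (2019) show that single linkage needs a signal-to-noise ratio of order $\sqrt{\log K}$ for exact recovery. The guarantees for average linkage at lower signal in Cohen-Addad et al. (2017) and Ghoshdastidar et al. (2019) use initial clusters or modified similarities. We know of no published formula for the error of the unmodified algorithm.

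**Worst-case analysis.** Moseley & Wang (2017) and Charikar et al. (2019) determine approximation ratios of average linkage for an objective on trees. These do not address the recovery of labels.

**Techniques.** Equations of the form (2) describe multi-type stable matchings (Holroyd et al., 2020), and we derive them by the differential-equation method (Wormald, 1995). The map $\mathcal R$ resembles the renormalisation map of Dyson's hierarchical model (Bleher & Sinai, 1973), with greedy matching in place of Gibbs weighting. Lemma 8 adapts the argument of Kleitman & Winston (1982). Mixing estimates for spherical caps were used for random geometric graphs by Liu et al. (2022). Here we need the version for the whole rotation group, due to Ellis et al. (2024).

## 6 Discussion and limitations

The accuracy of average linkage is decided by its lowest levels, where the number of clients enters only through $\sqrt{\log K}$. This explains both why it works without pairwise separation and why it remains far from optimal.

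**Limitations.**

1. *Asymptotics.* We give no convergence rate and report no experiments. The results do not give numerical predictions for the eight-client federations of Vomo-Donfack et al.
2. *Dimension.* The proof takes $C_0=2000$, which we have not tried to optimise.
3. *Model.* Unequal groups, more than two groups and anisotropic noise are not treated.
4. *Vanishing overlap.* Theorem 2(c) takes $K\to\infty$ before $\kappa\to0$. Running the variance recursion through all $\log_2K$ levels suggests that, for independent entries, the overlap reaches the chance level $K^{-1/2+o(1)}$ at $\kappa_K=\frac{3\log2}{2\log K}$. This is a conjecture and is not proved here.

## 7 Conclusion

We computed the limiting accuracy of average linkage on a normalised two-group Gaussian mixture, in every dimension above a power of $\log K$. The overlap is a function $\omega(\kappa)$ of one parameter. It is positive for all $\kappa>0$, it vanishes like $2^{-(1+o(1))/(2\kappa)}$, and it is the best that any cut into $o(K)$ clusters achieves. Exact recovery begins at $\kappa=(\sqrt2-1)\log K$.

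## Broader Impact Statement

If average linkage fails on noisy descriptors, group membership may still be exposed. In the setting of Corollary 4, an observer who uses a spectral method can recover most labels. Such a failure should not be treated as evidence of privacy.

## A Proofs

Put $\Lambda=\log K$, $T=\sqrt{2\Lambda}$, $\lambda=\kappa_K/T=O(T)$ and $n=m-2$. Take $C_0=2000$ and

$$a_*=\Lambda^{10},\qquad\beta=e^{-\Lambda^{12}},\qquad\delta=\Lambda^{-300},\qquad\eta=n^{-1/5},\qquad T_\pm=T\pm\frac{100\log\Lambda}{T}.$$

For sets $A,B$ we write $a=|A|$, $b=|B|$ and $\bar s_A=S_A/a$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

Let $\varphi$ be the standard normal density, so that $\varphi(T_\mp)\le\Lambda^{\pm100}/K$. Let $\zeta$ be $\sqrt n$ times one coordinate of a uniform point of $S^{n-1}$. Then $\mathbb Ee^{x\zeta}\le e^{x^2/2}$, and the density of $\zeta$ is $(1+o(1))\varphi$ uniformly on $[-\Lambda,\Lambda]$.

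For independent Haar rotations $g,g'$, product mixing gives

$$\Pr\bigl(g\in E,\ g'\in E',\ g^{-1}g'\in D\bigr)=(1+o(1))\,|E||E'||D|+O(\beta^3), \tag{4}$$

uniformly over all measurable sets. If one of the sets has measure below $\beta^3$, this is trivial.

### A.1 Auxiliary lemmas

**Lemma 5 (Reduction).** *It suffices to analyse average linkage on similarities of the following form. The vectors $u_i$ are independent and uniform on $S^{n-1}$, and $G_{ij}=\sqrt n\langle u_i,u_j\rangle$. Each $W_{ij}$ is a deterministic function of $G_{ij}$, and*

$$|W_{ij}-\lambda s_is_j-G_{ij}|\le\eta\qquad\text{whenever }|G_{ij}|\le\Lambda. \tag{5}$$

*Proof.* Write $x_i=z_i+r_iu_i$, where $z_i$ lies in a fixed plane containing $\mu_\pm$ and $u_i$ is a unit vector orthogonal to it. The $u_i$ are independent of the pairs $(z_i,r_i)$, on which we condition. W.h.p., $\|z_i-\mu_{s_i}\|\le\sigma\Lambda$ and $r_i=\sigma\sqrt n\,(1+O(\Lambda/\sqrt n))$ for all $i$.

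Since $\sigma^{-2}=O(T\sqrt n)$, the estimate for $r_i$ also holds for $\|x_i\|$. Moreover,

$$\langle z_i,z_j\rangle=1-\tfrac{\gamma^2}4+\tfrac{\gamma^2}4s_is_j+O(\sigma\Lambda+\sigma^2\Lambda^2).$$

Put $c_0=(1-\gamma^2/4)/(\sigma^2\sqrt n)=O(T)$. When $|G_{ij}|\le\Lambda$, we obtain

$$\sqrt n\langle\hat x_i,\hat x_j\rangle=c_0+\lambda s_is_j+G_{ij}+O(\Lambda^2n^{-1/4}).$$

Unit vectors with inner product $c$ satisfy $2-\sqrt2\|\hat x_i-\hat x_j\|=c+O(c^2)$. Take $W_{ij}=\sqrt n\,(2-\sqrt2\|\hat x_i-\hat x_j\|)-c_0$. ∎

Write $\bar u_A=a^{-1}\sum_{i\in A}u_i$ and $e_A=\bar u_A/\|\bar u_A\|$. The average of $G_{ij}$ over $A\times B$ is $G(A,B)=\sqrt n\langle\bar u_A,\bar u_B\rangle$.

**Lemma 6 (Uniform noise bounds).** *The following hold w.h.p., and (i) fails with probability $O(K^{-10})$.*

*(i) $|G_{ij}|\le\Lambda$ for all $i\ne j$. Hence $\|\bar u_A\|^2=1/a+O(\Lambda/\sqrt n)$ for all $A$.*

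*(ii) For every set $C$ and every binary tree with leaf set $C$,*

$$\sum_{\text{merges }(A,B)}ab\,|G(A,B)|\le\Lambda^{-4}|C|\max\{|C|,a_*\}.$$

*In particular, the same bound holds for $|\sum_{i<j\in C}G_{ij}|$.*

*(iii) For every $i$, the sum of $G_{ij}$ over the clients $j\neq i$ of either group is at most $\Lambda\sqrt K$ in absolute value.*

*Proof.* Given $u_i$, the $G_{ij}$ are independent copies of $\zeta$. This gives (i) and (iii).

For (ii), let $c=|C|$, and fix a tree and a sign for each merge. The signed sum is $\sum_{i<j}\epsilon_{ij}G_{ij}$ with $\epsilon_{ij}=\pm1$. Write $u_i=\xi_i'/\|\xi_i'\|$ with $\xi_i'$ standard Gaussian, so that $\mathbb E[\xi'_i\mid u_i]=u_i\,\mathbb E\|\xi_i'\|$. By Jensen's inequality, the Laplace transform of the sum is at most that of a centred Gaussian quadratic form with Frobenius norm $O(c)$ and operator norm $O(c/\sqrt n)$. The Chernoff bound shows that the sum is $O(c\sqrt x+cx/\sqrt n)$ with probability at least $1-e^{-x}$. There are at most $K^{4c}$ choices of set, tree and signs. Take $x=5c\Lambda$. ∎

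Call disjoint sets $A,B$ *compatible at $t$* if the algorithm run on $A\cup B$ alone, and stopped at $t$, returns $\{A,B\}$.

**Lemma 7 (Locality).** *Let $\mathcal P$ have at least two parts. Then $\mathcal P_t=\mathcal P$ if and only if all pairs of parts are compatible at $t$.*

*Proof.* Consider the restricted algorithm that merges only inside parts of $\mathcal P$, and only above $t$. It interleaves the isolated runs on the parts, always performing the best pending merge. Its trace on two parts is therefore the restricted run on their union.

We have $\mathcal P_t=\mathcal P$ exactly when every part coalesces in this run and no cross pair with linkage above $t$ is ever preferred to all pending merges. Suppose a cross pair is preferred to the pending merges of its own two parts. It remains so until one of those is about to be performed or the run ends. At that moment it is preferred to all pending merges. The condition can thus be checked on each pair of parts separately. ∎

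**Lemma 8 (Packing).** *Let $x$ satisfy $p:=\Pr(\zeta>x)\ge K^{-2}$, and put $M=\lceil8\Lambda^{12}/p\rceil$. W.h.p. there are no $M$ disjoint sets of size at most $a_*$ with $\sqrt n\langle e_A,e_B\rangle\le x$ for all pairs.*

*Proof.* For a fixed family, the directions $e_1,\dots,e_M$ are independent and uniform. Let $U_j=\{e:\sqrt n\langle e,e_i\rangle\le x\text{ for all }i<j\}$, with uniform measure $|U_j|$. The event requires $e_j\in U_j$ for all $j$.

Call $j$ *efficient* if $|U_j|\ge\beta$ and $|U_{j+1}|\le(1-p/2)|U_j|$. At most $1+2\Lambda^{12}/p\le M/2$ indices are efficient.

Suppose $|U_j|\ge\beta$. The directions whose cap covers less than a fraction $p/2$ of $U_j$ then have measure below $\beta$. Otherwise, lifting both sets to $\mathrm{SO}(n)$ through the first column would contradict (4) with $D=\{g:\sqrt n\,g_{11}>x\}$.

So, whatever $|U_j|$ is, the conditional probability that $e_j\in U_j$ and $j$ is inefficient is at most $\beta$. The event has probability at most $2^M\beta^{M/2}$. A union bound over at most $(K+1)^{a_*M}$ families finishes the proof. ∎

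### A.2 Structure of the small clusters

We use the following terms.

- A set is *small* if its size is at most $a_*$. A merge is small if its result is small, and *large* otherwise.
- The *deadline* of $A$ is $d(A)=\lambda\bar s_A^2+T_-/a$. A small node is *late* if it dies below its deadline.
- A block $A$ of $\mathcal P_t$ is *punctual* if it is small, $t\ge d(A)$, and no node strictly inside it is late.
- A node is *regular* if every merge inside it joins two sets of equal size.

By the AM–GM inequality,

$$\frac{d(A)+d(B)}2\ge\lambda\bar s_A\bar s_B+T_-\frac{a+b}{2ab}\ge\lambda\bar s_A\bar s_B+\frac{T_-}{\sqrt{ab}}. \tag{6}$$

Let $\mathcal F_t$ be generated by $\mathcal P_t$ and the Gram matrices of the $u_i$ inside each block. It determines which blocks are punctual and which are regular. For distinct punctual blocks, put

$$I_{AB}=\{W(A,B)>t-\delta\},\qquad\tau_{AB}=\sqrt{ab}\,(t-\lambda\bar s_A\bar s_B),\qquad p_{AB}=\delta\sqrt{ab}\,\varphi(\tau_{AB}).$$

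By (6), $\tau_{AB}\ge T_-$, and so $p_{AB}\le\delta\Lambda^{110}/K$.

**Lemma 9 (Decoupling).** *Fix $t$. Outside an $\mathcal F_t$-event of probability $O(K^{-10})$, the following holds uniformly over distinct punctual blocks $A,B$. There is an $\mathcal F_t$-measurable $q_{AB}$ such that*

$$\Pr(I_{AB}\cap H\mid\mathcal F_t)=(1+o(1))\,q_{AB}\Pr(H\mid\mathcal F_t)+O(K^{-10})$$

*for every event $H$ determined by $\mathcal F_t$ and $(u_i)_{i\notin B}$. It satisfies $q_{AB}\le(1+o(1))p_{AB}+K^{-10}$. If $A$ and $B$ are regular, then also $q_{AB}\ge(1-o(1))p_{AB}-K^{-1.1}$.*

*Proof. Conditional law.* Fix disjoint small sets $A,B$. Write $(u_i)_{i\in A}$ as $g_A$ applied to a reference configuration determined by its Gram matrix, with $g_A$ an independent Haar rotation. Do the same for $B$. Condition on the two Gram matrices and on all other vectors.

If $A,B\in\mathcal P_t$, the other blocks are those of the isolated run on the complement of $A\cup B$, so they are already determined. By Lemma 7, the event $\{A,B\in\mathcal P_t\}$ has the form

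$$g_A\in E_A,\qquad g_B\in E_B,\qquad g_A^{-1}g_B\in F.$$

Here $E_A$ and $E_B$ express compatibility with the other blocks, and $F$ expresses compatibility of $A$ with $B$.

The probability that $g_A\in E_A$ while $|E_A|<\beta$ is at most $\beta$. By a union bound, this happens for some pair of small blocks with probability at most $\beta^{1/2}$. By Markov's inequality, its probability given $\mathcal F_t$ is at most $\beta^{1/4}$, outside an event of probability $\beta^{1/4}$. We may therefore assume $|E_A|,|E_B|\ge\beta$. We may also assume Lemma 6(i) inside the blocks.

*The two blocks in isolation.* Let $g=g_A^{-1}g_B$ be unconditioned. Then (5) holds on $A\times B$, except with probability $e^{-\Lambda^2/3}$. For nodes $A'\subset A$ and $B'\subset B$, the variable $Z_{A'B'}=\sqrt{a'b'}\,G(A',B')$ is distributed as $(1+O(a_*\Lambda/\sqrt n))\zeta$.

If $F$ fails, the first cross merge joins some such $A',B'$. Its height exceeds $t$, and is at least the death height of each of these nodes that is proper. By punctuality and (6), $Z_{A'B'}\ge T_--o(1)$. There are at most $4a_*^2$ pairs of nodes, so $|F|=1-o(1)$.

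Let $D=\{g:t-\delta<W(A,B)\le t\}$ and $q_{AB}=|D\cap F|$. Since $a_*\eta\ll\delta\ll1/(a_*\Lambda)$, the density estimate for $\zeta$ gives $|D|=(1+o(1))p_{AB}+o(K^{-10})$. When $\tau_{AB}>\Lambda/2$, both $|D|$ and $p_{AB}$ are $o(K^{-10})$. This proves the upper bound on $q_{AB}$.

Now let $A,B$ be regular. On $D\setminus F$, some $(A',B')\ne(A,B)$ satisfies $Z_{AB}+Z_{A'B'}\ge2T_--o(1)$. This sum equals $\sqrt n\operatorname{tr}(gQ)$ for a matrix $Q$ of rank at most two. Regularity gives $a'b'\le ab/2$, so

$$\|Q\|_F^2=2+2\sqrt{a'b'/(ab)}+o(1)\le2+\sqrt2+o(1).$$

In law, $\operatorname{tr}(gQ)=\sigma_1g_{11}+\sigma_2g_{22}$, where $\sigma_1,\sigma_2$ are the singular values of $Q$. Conditioning on the first column of $g$ shows that $\sqrt n\operatorname{tr}(gQ)$ is sub-Gaussian with variance parameter $\frac n{n-1}\|Q\|_F^2$. Hence $|D\setminus F|\le K^{-4/(2+\sqrt2)+o(1)}=o(K^{-1.1})$, which proves the lower bound.

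*Mixing.* Under our conditioning, $H$ has the form $\{g_A\in E'\}$ with $E'\subset E_A$. Apply (4) to the numerator and denominator of each conditional probability. That of $I_{AB}\cap H$ is

$$(1+o(1))\,q_{AB}\,|E'|/|E_A|+O(\beta),$$

and that of $H$ is $(1+o(1))|E'|/|E_A|+O(\beta)$. Averaging over the other vectors completes the proof. ∎

Let $k_*=\lceil2\Lambda/\delta\rceil$ and $t_k=(k_*-k)\delta$. *Step $k$* consists of the merges with heights in $(t_{k+1},t_k]$, for $0\le k<k_*$. W.h.p. these steps contain all merges of positive height.

Let $\Gamma_k$ be the graph on the punctual blocks of $\mathcal P_{t_k}$ whose edges are the pairs for which $I_{AB}$ holds. A *wedge* is a path with two edges. A small merge $(A,B)$ in step $k$ is *clean* if $AB$ is an edge of $\Gamma_k$ and $\tau_{AB}\le T_+$.

The maximal small nodes partition the clients. One of them is *tainted* if it is or contains a late node, or if it contains a merge that is not clean. All clients and nodes inside it are then called tainted.

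**Lemma 10 (Almost all small merges are balanced).**

*(i) The expected number of wedges, summed over all steps, is $o(K/a_*)$.*

*(ii) W.h.p., only $o(K)$ clients are tainted.*

*(iii) Every merge inside an untainted node joins two regular blocks of the same size $a$, in a step with $t_k\in J_a:=[T_-/a,\ T_+/a+\lambda]$.*

*Proof.* (i) Apply Lemma 9 with $H=I_{AC}$. The expectation is $O\bigl(k_*K^3(\delta\Lambda^{110}/K)^2\bigr)=O(K\Lambda^{-79})$.

(ii) We first count late nodes. Let $A$ be late, and let $t$ be the smallest multiple of $1/(a_*T)$ that is at least $d(A)$. Then $A$ is a union of blocks of $\mathcal P_t$. One of them, $A'$, has $|\bar s_{A'}|\ge|\bar s_A|$. Hence $d(A')\ge d(A)\ge t-1/(a_*T)$.

Take two small blocks $A',B'$ of $\mathcal P_t$ whose deadlines satisfy this bound, with the same size and label sum. From $W(A',B')\le t$, (5) and Lemma 6(i), we get $\sqrt n\langle e_{A'},e_{B'}\rangle\le T_-+2/T$. By Lemma 8, there are $O(K\Lambda^{-87})$ such blocks for each $t$, size and label sum.

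There are $O(a_*\Lambda)$ values of $t$ and $O(a_*^2)$ choices of size and label sum. Each block lies in at most $a_*$ small nodes. So there are $O(K\Lambda^{-46})$ late nodes.

Next, consider a small merge that is not clean and whose result contains no late node. Its height is positive, so it belongs to some step $k$. Its result is a union of punctual blocks of $\mathcal P_{t_k}$. These are connected in $\Gamma_k$, because an average above $t_{k+1}$ has a term above $t_{k+1}$. They therefore contain a wedge, or an edge with $\tau_{AB}>T_+$. The expected number of such edges is $O(k_*K^2\delta a_*\varphi(T_+))=O(K\Lambda^{-89})$.

Each late node, wedge or such edge accounts for at most $a_*$ tainted clients. This proves (ii).

(iii) A clean merge satisfies $\max\{d(A),d(B)\}\le t_k\le\lambda\bar s_A\bar s_B+T_+/\sqrt{ab}$. By (6),

$$\frac{a+b}{2\sqrt{ab}}\le\frac{T_+}{T_-}=1+o(1).$$

If $a$ and $b$ are powers of two, this forces $a=b$, and then $t_k\in J_a$. Induction from the leaves concludes. ∎

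We also record a counting fact. For each edge of $\Gamma_k$, at least one endpoint dies in step $k$. Edges that lie in no wedge are disjoint, and the dendrogram has at most $K/a$ nodes of size $a$. By Lemma 10(i),

$$\mathbb E\sum_k\#\{\text{edges of }\Gamma_k\text{ between blocks of size }a\}\le2K/a. \tag{7}$$

### A.3 Proof of Theorem 1

Put $\mathcal M(\Pi)=\sum_{A\in\Pi}|S_A|$. Initially $\mathcal M=K$. A merge lowers $\mathcal M$ by its *loss*, which is $2\min\{|S_A|,|S_B|\}$ if $S_AS_B<0$ and zero otherwise.

**Part 1: the first levels.** Let $\kappa<\infty$, so that $\lambda\to0$, and fix $L$. The average similarity inside a node is at least its birth height. By Lemma 6(ii), every merge above height $1$ is therefore small. An untainted node of size $a\le2^L$ dies at a height of at least $T_-/a>1$. By Lemma 10, every untainted client thus lies in an untainted node of each size $1,2,\dots,2^L$.

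We claim that, for $a=2^\ell\le2^L$, the empirical law of $S_A$ over these nodes converges in probability to the law of $Y\sqrt{a/\kappa}$, with $Y\sim\nu_\ell$. For $\kappa=0$, the limit is the law of a sum of $a$ independent signs. The claim holds for $\ell=0$. Assume it for some $\ell<L$.

For large $K$ the windows $J_1,J_2,\dots,J_{2^L}$ are separated by more than $\delta$. So all untainted nodes of size $a$ are blocks at the first step $k_0$ with $t_{k_0}\in J_a$. For $t_k\in J_a$, consider the regular punctual blocks of size $a$ in $\mathcal P_{t_k}$, and define:

- $f_k(S)$, which is $a/K$ times the number of them with label sum $S$;
- $X_k(S,S')$, which is $a/K$ times the number of ordered pairs of them, with sums $S$ and $S'$, that are edges of $\Gamma_k$.

An edge that lies in no wedge is an actual merge, unless it has a tainted endpoint that dies in that step. Conversely, every untainted node of size $a$ stays punctual until it merges along such an edge. By Lemma 10, the $X_k$ count the merged pairs up to a total error $o_P(1)$. Also, uniformly in $k$,

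$$f_k(S)=f_{k_0}(S)-\sum_{k_0\le j<k}\sum_{S'}X_j(S,S')+o_P(1). \tag{8}$$

On $J_a$ we have $at_k=(1+o(1))T$, so $\varphi(\tau_{AB})=(1+o(1))\varphi(at_k)e^{\kappa SS'/a}$. Put $\Delta_k=K\delta\varphi(at_k)$. Over the window, $\max_k\Delta_k\to0$ and $\sum_k\Delta_k\to\infty$.

Lemma 9 gives the conditional mean of $X_k(S,S')$. Taking $H$ to be the presence of a second edge, it also shows that the conditional variance is $o(\text{mean}^2)+O(1/K)$. Thus

$$\mathbb E\bigl|X_k(S,S')-\Delta_ke^{\kappa SS'/a}f_k(S)f_k(S')\bigr|\le o(\Delta_k)+O(K^{-0.1}).$$

Fix $x<\infty$. There are only polylogarithmically many steps, so these errors sum to $o(1)$ while $\sum_j\Delta_j\le x$. Equation (8) is then an Euler scheme for (2), in the variable $y=S\sqrt{\kappa/a}$, with vanishing error. There are finitely many types, and the vector field is Lipschitz on bounded sets.

By Grönwall's inequality, the empirical measure of the pairs merged so far converges to the integral in (2) truncated at $x$. The unmatched mass is at most $1/(1+x)+o_P(1)$. Letting $x\to\infty$ proves the claim for $\ell+1$. For $\kappa=0$ we keep the variable $S$; the kernel is constant and the limiting pair is independent.

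Consequently,

$$\frac1K\sum_{A\text{ untainted},\ |A|=2^L}|S_A|\longrightarrow\omega_L(\kappa)\quad\text{in probability}, \tag{9}$$

where for $\kappa=0$ the limit is at most $2^{-L/2}$.

**Part 2: the upper bound.** Let $\Pi$ consist of $o(K)$ nodes. Those of size below $2^L$ cover $o(K)$ clients. Each of the others is a union of untainted nodes of size $2^L$ and of tainted clients. By (9), $\mathcal M(\Pi)\le K\omega_L(\kappa)+o_P(K)$.

Letting $L\to\infty$ proves the second statement of the theorem, which is trivial for $\kappa=\infty$. It also settles the case $\kappa=0$. From now on, $\kappa\in(0,\infty]$.

**Part 3: the remaining small merges.** Fix a power of two $a\le a_*$, and put $\varepsilon=(\kappa_Ka)^{-1/4}$. Consider the untainted merges between nodes of size $a$. Those with $\min\{|\bar s_A|,|\bar s_B|\}<\varepsilon$ lose at most $K\varepsilon$ in total.

For the others, fix a step $k$. Let $n_\pm$ count the regular punctual blocks of size $a$ with $\pm\bar s_A\ge\varepsilon$, and suppose that there is at least one. Then $at_k-\lambda a\varepsilon^2\ge T_-$. Put $p=\delta a\,\varphi(at_k-\lambda a\varepsilon^2)\le1/K$. Two such blocks of equal sign have $p_{AB}\ge p$. Two of opposite sign have

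$$p_{AB}\le\delta a\,\varphi(at_k+\lambda a\varepsilon^2)\le p\,e^{-2T_-\lambda a\varepsilon^2}\le p\,e^{-\varepsilon^{-2}}\le\varepsilon p .$$

Now use $n_+n_-\le\binom{n_+}2+\binom{n_-}2+K$ and Lemma 9. The expected number of opposite-sign edges is at most $2\varepsilon$ times the expected number of equal-sign edges, plus $O(K^{0.9})$.

Sum over the steps and apply (7). Each merge loses at most $2a$, so the expected loss at size $a$ is $O(K\varepsilon+K^{0.95})$. Summing over $a\ge2^L$ bounds the expected loss of all these merges by

$$O\bigl(K(\kappa_K2^L)^{-1/4}\bigr)+o(K). \tag{10}$$

The total loss inside a node is at most its size. So merges inside tainted nodes lose $o(K)$.

**Part 4: large merges above height $1/\Lambda$.** If such a merge has a positive loss, then (5) gives $G(A,B)\ge1/(2\Lambda)$. Its loss is therefore at most

$$2\min\{a,b\}\le4\Lambda\,\frac{ab\,|G(A,B)|}{\max\{a,b\}}.$$

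Group these merges by the integer $j\ge0$ with $2^ja_*<a+b\le2^{j+1}a_*$. A merge of group $j$ lies in a maximal node $C$ of size at most $2^{j+1}a_*$. This node has $|C|>a_*$, and $\max\{a,b\}\ge|C|/4$. For fixed $j$ these nodes are disjoint, so by Lemma 6(ii) the group loses at most $16K\Lambda^{-3}$. There are $O(\Lambda)$ groups, and their total loss is $o(K)$.

Combine this with (9) and (10), and let $L\to\infty$. If $\kappa=\infty$, use (10) with $L=0$ instead. Writing $\omega=\omega(\kappa)$, we obtain

$$\mathcal M(\mathcal P_{1/\Lambda})=\omega K+o_P(K). \tag{11}$$

**Part 5: the last merge.** By Theorem 2(a), whose proof is independent of this one, $\omega>0$. Also $1/\Lambda=o(\lambda)$.

Let $U$ be the union of the blocks of $\mathcal P_{1/\Lambda}$ with positive label sum. The labels sum to zero, so (11) gives $S_U=\omega K/2+o_P(K)$. All linkages between blocks are at most $1/\Lambda$. Sum the similarities between distinct blocks in $U$, and apply Lemma 6(ii) to $U$ and to each block. This gives

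$$\lambda\Bigl(S_U^2-\sum_{A\subset U}S_A^2\Bigr)\le K^2/\Lambda+O(K^2\Lambda^{-4})=o(\lambda K^2).$$

Since $\sum_AS_A^2\le S_U\max_AS_A$, one block has label sum $\omega K/2+o_P(K)$. Likewise, one block has label sum $-\omega K/2+o_P(K)$. All other blocks together contribute $o_P(K)$ to $\mathcal M$.

Let $(A,B)$ be the merge that first unites these two blocks. Then $S_A$ and $-S_B$ both equal $\omega K/2+o_P(K)$. In particular $a,b\ge\omega K/3$, and $G(A,B)=O(\Lambda^{-4})$ by Lemma 6(ii). As $ab\le K^2/4$, the height of this merge is w.h.p. at most $-\lambda\omega^2/2$.

Suppose a third cluster $C$ exists at that moment. All its linkages are at most this height, so

$$\sum_{i\in C,\,j\notin C}W_{ij}\le-\tfrac13\lambda\omega^3|C|K .$$

On the other hand, (5) and Lemma 6(ii)–(iii) show that this sum equals $-\lambda S_C^2+O(\Lambda^{-4}|C|K)$. Since $S_C^2\le|C|\cdot o_P(K)$, this is a contradiction.

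Hence $(A,B)$ is the last merge, and $\hat\omega_K=\omega+o_P(1)$. ∎

### A.4 Proof of Theorem 2

All measures here are symmetric with finite support, and $(Y,Y')\sim\pi_\nu$. Put $\Omega(\nu)=\lim_j2^{-j/2}\int|y|\,d\mathcal R^j\nu$. Then

$$\Omega(\nu)=2^{-j/2}\,\Omega(\mathcal R^j\nu),\qquad\omega(\kappa)=\Omega(\nu_0)/\sqrt\kappa. \tag{12}$$

By (2), given nonzero $|Y|$ and $|Y'|$, the signs disagree with probability $1/(1+e^{2|YY'|})$. In particular, the conditional mean of $YY'$ is $|YY'|\tanh|YY'|$.

**Lemma 11 (Large values pair with large values).** *Let $r,h>0$ and $q=\Pr(|Y|\ge r)$.*

*(i) $\Pr(|Y|\ge r,\ |Y'|\ge r)\ge q^2/2$.*

*(ii) $\Pr(|Y|\ge r,\ \operatorname{sgn}(Y)Y'<r-h)\le3e^{-rh/2}$.*

*Proof.* Let $q(x)=\rho_x(|y|\ge r)$, which decreases from $q$ to $0$. A type $y$ matched at time $x$ draws its partner with weights $e^{yy'}\rho_x(y')$.

The function $\cosh(yy')$ increases with $|y'|$. So the partner has $|y'|\ge r$ with probability at least $q(x)/N(x)\ge q(x)$. Integrating against $-dq(x)$ gives (i).

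For $y\ge r$, the partners below $r-h$ have total weight at most $e^{y(r-h)}$. All partners together have weight at least $e^{yr}q(x)/2$. The probability of a partner below $r-h$ is thus at most

$$\min\{1,\,2e^{-rh}/q(x)\}\le\bigl(2e^{-rh}/q(x)\bigr)^{1/2}.$$

The case $y\le-r$ is symmetric. Integrating against $-dq(x)$ gives (ii). ∎

**Lemma 12 (Escape).** *There is an absolute constant $C$ such that, if $\mathbb E\min\{Y^2,1\}\ge\varepsilon$ with $0<\varepsilon\le1/2$, then $\Omega(\nu)\ge\exp(-C\varepsilon^{-5})$.*

*Proof. A heavy tail persists.* We first show that, for a large absolute constant $R_0$ and all $R\ge R_0$,

$$\nu(|y|\ge R)\ge e^{-R^2/30}\quad\Longrightarrow\quad\Omega(\nu)\ge e^{-R^2/30}. \tag{13}$$

Put $h=R/10$, $r_0=R$ and $r_{j+1}=(2r_j-h)/\sqrt2$. Then $r_j\ge0.8\cdot2^{j/2}R$. By Lemma 11(ii),

$$\mathcal R^{j+1}\nu(|y|\ge r_{j+1})\ge\mathcal R^j\nu(|y|\ge r_j)-3\exp(-2^{j/2}R^2/25).$$

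For large $R$, the subtracted terms sum to at most $\frac12e^{-R^2/30}$. So $\Omega(\nu)\ge0.4R\,e^{-R^2/30}$, which proves (13).

*A light tail cannot persist.* Let $R_1=C_1\sqrt{\log(1/\varepsilon)}$ and $\psi=2e^{-R_1^2/60}$. Choose the absolute constant $C_1$ so large that $R_1\ge2R_0$ and $\psi R_1^2\le\varepsilon^4/(256R_1^4)$. Put $v_j=\int\min\{y^2,R_1^2\}\,d\mathcal R^j\nu$, so that $v_0\ge\varepsilon$.

Suppose that $v_j\ge\varepsilon$, and that $\mathcal R^j\nu$ fails the hypothesis of (13) for every $R\in[R_0,R_1]$. Then $v_j$ is at most an absolute constant. For a matched pair from $\mathcal R^j\nu$, the event $E=\{|Y|,|Y'|\le R_1/\sqrt2\}$ has probability at least $1-\psi$. Hence

$$v_{j+1}\ge\mathbb E\bigl[\tfrac12(Y+Y')^2;E\bigr]\ge v_j-\psi R_1^2+\mathbb E\bigl[|YY'|\tanh|YY'|;E\bigr].$$

With $r=\sqrt{\varepsilon/2}$, we have $\Pr(|Y|\ge r)\ge\varepsilon/(2R_1^2)$ and $r^2\tanh r^2\ge\varepsilon^2/8$. By Lemma 11(i), the last expectation is at least $\varepsilon^4/(64R_1^4)-\psi$. So $v_{j+1}\ge v_j+\varepsilon^4/(128R_1^4)$.

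This growth can last for only $O(\varepsilon^{-5})$ levels. Thus the hypothesis of (13) holds for some $j=O(\varepsilon^{-5})$ and some $R\in[R_0,R_1]$. Now apply (12). ∎

Call $\nu$ *$p$-dominated* if $\mathbb EY^{2k}\le(2k-1)!!\,p^k$ for all $k\ge1$.

**Lemma 13 (Weak interaction).** *Let $\nu$ be $p$-dominated with $p\le1/2$, and let $v$ be its variance. Then $\mathcal R\nu$ is $p'$-dominated with $p'=(1+Cp^2)\,p/(1-p)$, for an absolute constant $C$. Its variance is at least $v+v^2-16p^4$.*

*Proof.* Comparing power series with the Gaussian case gives

$$D:=\iint\cosh(yy')\,d\nu\,d\nu\le(1-p^2)^{-1/2}.$$

The ratio $\rho_x(y)/\nu(y)$ decreases in $|y|$. So $|y|$ is stochastically smaller under $\rho_x/N(x)$ than under $\nu$. This gives $-N'\le DN^2$, and hence $N(x)\ge1/(1+Dx)$. It follows that

$$\frac{\rho_x(y)}{\nu(y)}\le\exp\Bigl(-\int_0^xN\Bigr)\le(1+Dx)^{-1/D},\qquad\text{so}\qquad\pi_\nu(y,y')\le\frac{e^{yy'}\nu(y)\nu(y')}{2-D}.$$

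The power series of $(y+y')^{2k}e^{yy'}$ has non-negative coefficients, and the odd moments of $\nu$ vanish. Its integral therefore does not decrease when $\nu$ is replaced by $\mathcal N(0,p)$. In the coordinates $(y\pm y')/\sqrt2$ the Gaussian integral factorises, and

$$\int y^{2k}\,d\mathcal R\nu\le\frac{(1-p^2)^{-1/2}}{2-D}\,(2k-1)!!\Bigl(\frac p{1-p}\Bigr)^k .$$

The prefactor is $1+O(p^2)$, which proves the first claim.

The variance of $\mathcal R\nu$ is $v+\mathbb E[YY']$. Let $V(x)=\sum_yy^2\rho_x(y)$. Use $z\sinh z\ge z^2$, and then the Cauchy–Schwarz inequality with $\int N^2\le1$:

$$\mathbb E[YY']\ge\int_0^\infty V^2\ge\Bigl(\int_0^\infty VN\Bigr)^2=\Bigl(\mathbb E\frac{Y^2}{\cosh(YY')}\Bigr)^2 .$$

By $1/\cosh z\ge1-z^2/2$ and Hölder's inequality, the last expectation is at least $v-\frac12\mathbb EY^6\ge v-8p^3$. Since $v\le p$, its square is at least $v^2-16p^4$. ∎

**Parts (a) and (b).** Lemma 12 with $\varepsilon=\min\{\kappa,1/2\}$ gives $\omega(\kappa)>0$.

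For a matched pair from $\nu_\ell$, put $(Z,Z')=(Y,Y')/\sqrt{\kappa2^\ell}$, which lies in $[-1,1]^2$. Then

$$\omega_\ell-\omega_{\ell+1}=\mathbb E\,\frac{\min\{|Z|,|Z'|\}}{1+\exp(2\kappa2^\ell|ZZ'|)} .$$

For $\ell=0$ this equals $1/(1+e^{2\kappa})$, so $\omega<1$.

The integrand is always at most $(\kappa2^\ell)^{-1/2}$. If $|Z|,|Z'|\ge3/4$, it is at most $\exp(-\frac98\kappa2^\ell)$. By Markov's inequality, the opposite event has probability at most $8(1-\omega_\ell)\le8(1-\omega)$. Summing over $\ell\ge1$ gives, for $\kappa\ge1$,

$$0\le1-\omega-\frac1{1+e^{2\kappa}}\le O(\kappa^{-1/2})(1-\omega)+O(e^{-9\kappa/4}).$$

This proves (b).

**Part (c).** The measure $\nu_0$ is $\kappa$-dominated and has variance $\kappa$. Define $p_0=w_0=\kappa$ and

$$p_{\ell+1}=\frac{(1+Cp_\ell^2)\,p_\ell}{1-p_\ell},\qquad w_{\ell+1}=w_\ell+w_\ell^2-16p_\ell^4 .$$

Consider the levels during which $p_\ell$ stays below a small absolute constant and $p_\ell\le2w_\ell$. By Lemma 13, $\nu_\ell$ is then $p_\ell$-dominated, with variance in $[w_\ell,p_\ell]$. Both $1/p_\ell$ and $1/w_\ell$ fall by $1+O(p_\ell)$ per level. In particular, $1/p_\ell$ falls by at least $1/2$ per level, so $\sum_{j<\ell}p_j=O(\log(1/\kappa))$. Both reciprocals therefore equal

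$$1/\kappa-\ell+O(\log(1/\kappa)).$$

For small $\kappa$, induction shows that the two conditions persist up to $\ell_1=\lfloor1/\kappa-\log^2(1/\kappa)\rfloor$. At that level, both $p_{\ell_1}$ and $w_{\ell_1}$ equal $(1+o(1))\log^{-2}(1/\kappa)$. Hence

$$\int\min\{y^2,1\}\,d\nu_{\ell_1}\ge w_{\ell_1}-3p_{\ell_1}^2\ge\tfrac12\log^{-2}(1/\kappa).$$

Lemma 12 and the variance bound give $\exp(-O(\log^{10}(1/\kappa)))\le\Omega(\nu_{\ell_1})\le1$. By (12), $\omega(\kappa)=\kappa^{-1/2}2^{-\ell_1/2}\Omega(\nu_{\ell_1})$, which proves (c). ∎

### A.5 Proof of Theorem 3

Put $\chi_*=\sqrt2-1$, and note that $2\lambda=(\chi+o(1))T$.

**Failure for $\chi<\chi_*$.** Fix $0<\varepsilon<(\chi_*-\chi)/3$. Call a client $i$ *ordinary* if $G_{ij}\le(1+\varepsilon)T$ for all other $j$ in its group. This has probability $1-o(1)$.

For $i,j$ in different groups, consider the events $\{G_{ij}\ge(\sqrt2-\varepsilon)T\}$. They are pairwise independent, and their expected number is $K^{2-(\sqrt2-\varepsilon)^2+o(1)}\to\infty$. Each is independent of the event that $i$ is ordinary, and likewise for $j$. By Chebyshev's and Markov's inequalities, w.h.p. one of them occurs with both clients ordinary.

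By (5), $W_{ij}$ then exceeds every similarity of $i$ or $j$ within its own group. The first merge involving $i$ or $j$ has height at least $W_{ij}$, so it mixes the groups. It is not the last merge, because at least three clusters are present. Exact recovery fails.

**Success for $\chi>\chi_*$.** Run the algorithm on each group alone. The last merge in a group has one side of size at most $K/4$. Lemma 6(ii)–(iii), applied to that side, shows that the height of this merge is $\lambda+o(1)$. So all heights in the two runs are at least $\lambda-o(1)$.

For a node $A$ that dies at height $t_A$, put $x_A=(t_A-\lambda)_+/T$. Put $x_A=0$ for the two roots.

Suppose that the full run mixes the groups before its last merge. Its first mixed merge joins nodes $A,B$ of the two isolated dendrograms, not both roots, at a height no lower than their death heights. By (5),

$$G(A,B)\ge\bigl(\max\{x_A,x_B\}+\chi-o(1)\bigr)T. \tag{14}$$

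Given the two within-group Gram matrices, $G(A,B)$ has the law of $\|\bar u_A\|\|\bar u_B\|\zeta$, because one group can be rotated as a whole. If $\max\{a,b\}\ge20$ or $\max\{x_A,x_B\}\ge2$, then (14) has probability at most $K^{-3}$. There are at most $K^2$ pairs, so these cases can be discarded.

Now let $a\le b<20$ and fix $x\ge0$. Put $\alpha=\min\{1,ax\}$ and $\alpha'=\min\{1,bx\}$. A node of size $a$ with $x_A\le x$ is a union of blocks of its isolated run stopped at $\lambda+xT$. Two such blocks of equal size, at most $a$, have directions with $\sqrt n\langle e,e'\rangle\le axT+1$. By Lemma 8 when $ax\le1$, and trivially otherwise, there are w.h.p. at most $K^{\alpha^2+o(1)}$ such nodes. The same holds for $b$ and $\alpha'$.

We claim that

$$\alpha^2+\alpha'^2\le ab\,(x+\chi_*)^2. \tag{15}$$

This is clear for $x=0$. For $x>0$, let $r=\alpha/\alpha'\in[a/b,1]$. Since $1-2\chi_*=\chi_*^2$,

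$$r+r^3-(r+\chi_*)^2=(r-1)(r^2+\chi_*^2)\le0 .$$

Hence $\sqrt{1+r^2}\le\sqrt r+\chi_*/\sqrt r$. Multiply by $\alpha'\le1$, and use $\alpha\alpha'\le abx^2$ and $1/r\le ab$. This gives (15).

Fix $0<\varepsilon<\chi-\chi_*$, and let $x$ range over the multiples of $\varepsilon$ in $[0,2+\varepsilon]$. Consider the pairs of sizes $a,b$ with $\max\{x_A,x_B\}\in(x-\varepsilon,x]$. By (15), the conditional expected number of them that satisfy (14) is at most

$$K^{ab\,[(x+\chi_*)^2-(x+\chi-\varepsilon)^2]+o(1)}\longrightarrow0 .$$

There are finitely many choices of $a$, $b$ and $x$. So w.h.p. the groups are mixed only in the last merge. ∎
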